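# How Many Variances Does Per-Instance Privacy Need? Optimal Wasserstein Rates for the Random Sampling Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise variance optimization (NVO) game of Ryu, Jang, and Yang releases one random record with Laplace noise. Each record takes its noise scale from a set of $M$ values fixed before the data are seen. We determine how accurate such a release can be. We consider $n$ records in $[0,1]^d$, a privacy level $0<\epsilon\le1$ with $m=\epsilon n$ sufficiently large, and the worst-case $p$-Wasserstein distance between the output law and the data.

Under the per-instance privacy constraint of the game, we find the optimal error for every $M$, up to factors depending only on $d$ and $p$. For $d=p=1$ it is $m^{-1}(m/\ln m)^{1/M}$. Reaching the best rate takes $\Theta(\ln m)$ scales when $d=p$, and $\ln\ln m/|\ln(d/p)|+O(1)$ scales otherwise. The same error bounds hold under standard differential privacy, except for a gap of $M^{1/p}$ when $d=p$. For each fixed $M$, we also find the optimal rate when the $M$ noise distributions are arbitrary. This freedom is worth less than one additional Laplace scale.

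## I. Introduction

Differential privacy (DP) limits how much one record can affect the law of a released answer [1]. Noise calibrated to an isolated record is often much larger than a record with many neighbors needs. Per-instance DP (pDP) measures this difference [2]. Ryu, Jang, and Yang [3] use it to design noise for the random sampling query. In their NVO game, each record is a player that selects a Laplace scale, which they call a variance, from a finite set.

**The variance set.** The size of this set governs the cost of solving the game. The experiments in [3] use five values, and the authors name discrete variance sets and other noise distributions as directions for further work. Their privacy theorem for equilibria requires every scale to be at least $1/\ln(1+(n-1)(e^\epsilon-1))$. It gives no bound on what a well-chosen set could achieve. To study this, we allow any method of making the selection.

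**Definition 1 (Menu and rule).** Let $X=[0,1]^d$. A *kernel* $Q$ assigns a Borel probability measure $Q(x)$ on $X$ to each $x\in X$. A *menu* is a finite set of kernels that does not depend on the data. A *rule* examines the whole dataset $D=(x_1,\dots,x_n)$ and selects a kernel $Q_i$ from the menu for each record. Put

$$\nu_i^D=Q_i(x_i),\qquad F_D=\sum_{i=1}^n\nu_i^D .$$

The rule answers the random sampling query with one draw from $F_D/n$.

**Two privacy requirements.** Call two probability measures *$(\epsilon,\delta)$-close* if, on every Borel set, each is at most $e^\epsilon$ times the other plus $\delta$.

**Definition 2 (pDP and DP).** A rule is *$(\epsilon,\delta)$-pDP* if $F_D/n$ and $(F_D-\nu_i^D)/(n-1)$ are $(\epsilon,\delta)$-close for all $D$ and $i$. It is *$(\epsilon,\delta)$-DP* if $F_D/n$ and $F_{D'}/n$ are $(\epsilon,\delta)$-close whenever $D$ and $D'$ differ in one entry. We omit $\delta$ when it is zero.

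The first condition is the one analyzed in [3, Appendix A]: a record is removed, and the others keep their noise. The second also accounts for information revealed by the selection, since all kernels are selected again on $D'$.

**In this paper,** we answer the following question.

> ***What is the least worst-case error of a private rule whose menu has $M$ entries?***

**Challenges.** The noise of one record can hide another, so a lower bound cannot treat the records separately. Large noise also need not distort a distribution, because the displaced mass can land on other records. For an upper bound under DP, one changed record must not cause many others to switch scales at once.

**Contributions.** All results assume that $0<\epsilon\le1$ and that $m=\epsilon n$ is sufficiently large. Error is measured in worst-case $p$-Wasserstein distance.

- We find the optimal pDP error of $M$ Laplace scales, including logarithmic factors, with constants independent of $M$. This determines how many scales are needed for the best rate. The lower bound also holds under DP, and it allows $\delta\le1/(100n)$.
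- We give a deterministic rule that is both $\epsilon$-pDP and $\epsilon$-DP. It matches the lower bound when $d\ne p$, and it is within a factor $O(M^{1/p})$ when $d=p$.
- For each fixed $M$, we find the optimal rate of $M$ arbitrary kernels. As $m\to\infty$, a menu of $M+1$ Laplace scales does better than all of them.

## II. Related works

### A. Additive and per-instance mechanisms

The closest work is [3]. The scales allowed by its privacy theorem have worst-case error $\Omega(1/\ln m)$, however many there are (Remark 2).

Geng and Viswanath [4] found the optimal additive noise for a scalar query. Combined with amplification by subsampling [5], their staircase noise gives error $O(m^{-1/2})$ for $p=1$ and $O(m^{-1/3})$ for $p=2$. These known rates are the case $M=d=1$ of Theorem 2(b). Smooth sensitivity [6] adapts noise to the data using a continuum of scales. We know of no earlier result that determines the error as a function of the number of available noise distributions.

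### B. Private sampling

Raskhodnikova et al. [7] studied private sampling on finite alphabets in total variation, and Bi et al. [8] found the leading constant for small $\epsilon$. Their hard inputs have one heavy point and a hidden set of light points. The DP part of our Lemma 4 uses this idea. Mixing with the uniform distribution, which we use for Theorem 2(b), is the device of [9], [10]. Takakura et al. [11] study sampling with Wasserstein loss in the local model.

For unrestricted private synthetic data, the optimal $1$-Wasserstein rate is $m^{-1/d}$, up to logarithms when $d=1$ [12], [13]. That limiting exponent is therefore known. Our subject is how closely a finite menu can approach it.

### C. Techniques from other problems

The scale grids below resemble the time grids for batched bandits [14], where a $\ln\ln$ threshold also appears. PrivTree [15] obtains a privacy cost independent of tree depth by means of noisy counts, whereas our tree uses exact capacities. Grouping records along a space-filling curve, as in the proof of Theorem 1(c), is a method from spatial anonymization [16].

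## III. Preliminary

**Standing assumptions.** Fix an integer $d\ge1$ and a real $p\ge1$. Distances use the sup norm $\|\cdot\|$, and $B(x,t)$ is a closed ball. Positive constants $c,C$ depend only on $d,p$ and may change from line to line. Throughout,

$$0<\epsilon\le1,\qquad 0\le\delta\le\frac1{100n},\qquad m=\epsilon n\ge m_0(d,p),$$

where $m_0(d,p)\ge4$ is sufficiently large. A menu may depend on all these parameters.

**Error.** Let $\mu_D$ be the empirical distribution of $D$. The *error* of a rule is

$$\alpha=\sup_D W_p(\mu_D,F_D/n).$$

Here $W_p^p$ is the minimum of $\mathbb E\|Y-Y'\|^p$ over couplings of the two laws. The utility in [3] is KL divergence on a fixed histogram. We use $W_p$ because it needs no choice of bins and bounds the error in the mean of every $1$-Lipschitz statistic.

**Laplace kernels.** As in [3, Appendix A], Laplace noise is conditioned on staying in the domain. Thus $K_b(x)$ has density proportional to $e^{-\|y-x\|_1/b}$ on $X$, where $b>0$ is the *scale*. Let $U$ be the uniform law on $X$. Inequalities between measures are meant on every Borel set.

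**Lemma 1.** *Let $x,x'\in X$, $0<b\le b'$, and $Y\sim K_b(x)$.*

1. *$\Pr(\|Y-x\|>t)\le de^{-t/b}$, and hence $\mathbb E\|Y-x\|^p\le Cb^p$.*
2. *$K_b(x)\le(2b'/b)^d\,e^{d\|x-x'\|/b'}K_{b'}(x')$.*
3. *If $b\le1$, then $K_b(x)\le(2/b)^dU$.*

*Proof.* The coordinates are independent, so it suffices to take $d=1$. The density of $|Y-x|$ at $t$ is $e^{-t/b}$ times a nonincreasing function, which gives part 1. The normalizing constant of $K_b(x)$ is $bz_b(x)$, where

$$z_b(x)=2-e^{-x/b}-e^{-(1-x)/b}\in\big[1-e^{-1/b},\,2(1-e^{-1/b})\big].$$

Hence $z_{b'}(x')\le2z_b(x)$. Together with $e^{-|y-x|/b}\le e^{|x-x'|/b'}e^{-|y-x'|/b'}$, this gives part 2. Part 3 follows from $z_b(x)\ge1/2$ for $b\le1$. ∎

**Rates.** Put $h=m^{-1/d}$, $S_0=0$, and $S_j=1+(d/p)S_{j-1}$, so that $S_j=\sum_{i=0}^{j-1}(d/p)^i$. Define

$$\rho_M=h^{1-1/S_M},\qquad L_M=1+\ln(m\rho_M^p)=1+\frac{(d/p)^{M-1}}{S_M}\ln m,\qquad r_M=\rho_ML_M^{-1/S_M}.$$

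Note that $1\le L_M\le1+\ln m$. For any $R>0$, the numbers $u_j=hR^{S_j}$ satisfy

$$\frac{u_j^p}{m\,u_{j-1}^d}=(hR)^p\qquad(j\ge1).\tag{1}$$

## IV. The cost of a finite variance set

The main question has two parts.

- ***Q1:** What error can $M$ Laplace scales achieve?*
- ***Q2:** How much is gained by allowing other noise distributions?*

### A. Laplace menus *(Answer to Q1)*

**Theorem 1.** *Under the standing assumptions, the following hold for every $M\ge1$.*

*(a) Every $(\epsilon,\delta)$-pDP or $(\epsilon,\delta)$-DP rule with at most $M$ Laplace scales has error at least $c\,r_M$.*

*(b) Some rule with at most $M$ Laplace scales is both $\epsilon$-pDP and $\epsilon$-DP, and has error at most $Cr_M$ if $d\ne p$ and at most $CM^{1/p}r_M$ if $d=p$.*

*(c) If $d=p$, some $\epsilon$-pDP rule with at most $M$ Laplace scales has error at most $Cr_M$.*

The optimal pDP error therefore has order $r_M$ in all cases. Table I lists some values. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

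**Table I.** Order of the optimal error with $M$ Laplace scales.

| $M$ | $d=1,\ p=1$ | $d=1,\ p=2$ | $d=2,\ p=1$ |
|---|---|---|---|
| 1 | $(\ln m)^{-1}$ | $(\ln m)^{-1}$ | $(\ln m)^{-1}$ |
| 2 | $m^{-1/2}(\ln m)^{-1/2}$ | $m^{-1/3}(\ln m)^{-2/3}$ | $m^{-1/3}(\ln m)^{-1/3}$ |
| 3 | $m^{-2/3}(\ln m)^{-1/3}$ | $m^{-3/7}(\ln m)^{-4/7}$ | $m^{-3/7}(\ln m)^{-1/7}$ |
| 5 | $m^{-4/5}(\ln m)^{-1/5}$ | $m^{-15/31}(\ln m)^{-16/31}$ | $m^{-15/31}(\ln m)^{-1/31}$ |

*Remark 1 (Intuition of Theorem 1).* Suppose that no scale lies between $u$ and $u'$. Spread out a small constant times $u^{-d}$ clusters, each with about $1/\epsilon$ records. These records are too sparse to hide one another at scale $u$. A constant fraction must use scale at least $u'$, which contributes about $(u')^p/(mu^d)$ to $\alpha^p$. Identity (1) makes these contributions equal across the menu. The logarithm comes from the largest scale, whose tail must hide an outlier.

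**Corollary 1.** *Under the standing assumptions, put $r_\infty=m^{-1/\max(d,p)}$. Every $\epsilon$-pDP Laplace rule has error at least $cr_\infty$. For each sufficiently large constant $A$, the least number of scales with which an $\epsilon$-pDP Laplace rule has error at most $Ar_\infty$ is*

$$\Theta(\ln m)\quad\text{if }d=p,\qquad\qquad\frac{\ln\ln m}{|\ln(d/p)|}+O(1)\quad\text{if }d\ne p .$$

*The implied constants depend on $A,d,p$. For $d\ne p$, the same holds under $\epsilon$-DP.*

*Proof.* If $d\ge p$, then $\ln(r_M/r_\infty)=S_M^{-1}\ln(1/(hL_M))$, which has order $(\ln m)/S_M$. This is positive, and it is bounded exactly when $S_M=\Omega(\ln m)$.

If $d<p$, then $(r_M/r_\infty)^p$ lies between $e^{L_M-1}L_M^{-p}\ge c$ and $e^{L_M-1}$. It is bounded exactly when $L_M$ is. Since $1\le S_M\le C$ in this case, that means $(d/p)^M\ln m=O(1)$. Now apply Theorem 1. ∎

*Remark 2 (Consequences for the game).* The privacy theorem in [3] requires all scales to be at least $1/\ln(1+2m)$, because $e^\epsilon-1\le2\epsilon$. Lemma 6 with $u=h$ then gives error at least $c/\ln m$, the rate of a single scale. For $d=p=1$, five well-chosen scales achieve order $m^{-4/5}(\ln m)^{-1/5}$. No change of payoff or solver can improve this order while keeping pDP.

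The optimal rate is attained at an equilibrium. Use the menu from Theorem 1(b) if $d\ne p$, and from Theorem 1(c) if $d=p$. Let the common payoff be the number of records satisfying pDP plus $1-W_p/2$. A global maximizer is a Nash equilibrium, and it has the least error among the profiles that satisfy pDP for all records.

### B. Arbitrary menus *(Answer to Q2)*

We now allow any kernels. They may be Gaussian, heavy-tailed, or discrete, and their shape may depend on the location of the record. The lower bound also covers outputs outside $X$, since clipping them to $X$ preserves privacy and does not increase the error.

**Theorem 2.** *Under the standing assumptions, let $1\le M\le\ln m$.*

*(a) Every $(\epsilon,\delta)$-pDP or $(\epsilon,\delta)$-DP rule with at most $M$ kernels has error at least $cM^{-4}\rho_{M+1}$.*

*(b) Some rule with at most $M$ kernels is both $\epsilon$-pDP and $\epsilon$-DP, and has error at most $C\rho_{M+1}$ if $d\ne p$ and at most $CM^{1/p}\rho_{M+1}$ if $d=p$.*

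For fixed $M$, the optimal error thus has order $\rho_{M+1}$. Since $r_{M+1}/\rho_{M+1}\to0$ as $m\to\infty$, adding one Laplace scale gains more than redesigning all $M$ distributions.

## V. Algorithm assigning the scales

Call $2^{-i}$, for an integer $i\ge0$, a *dyadic number*. Let $s_1\le\dots\le s_J$ be dyadic numbers. For $j\le J$, the cells of level $j$ form the dyadic partition of $X$ with side $s_j$. Boundaries are assigned so that these partitions are nested. Level $J+1$ has one cell, $X$, called the root.

Put $\eta=\epsilon/5$. Each cell of level $j$ has capacity $N_j$, where

$$N_1=\infty,\qquad N_j=\left\lceil\frac{(2e\,s_j/s_{j-1})^d}{\eta}\right\rceil\quad(2\le j\le J),\qquad N_{J+1}=\left\lceil\frac{2^de^{d/s_J}}{\eta}\right\rceil .$$

**Algorithm 1 (Seating rule).**

1. Send every record to the root.
2. For $j=J+1,\dots,1$, each cell of level $j$ keeps the $N_j$ records of smallest index that reach it, or all of them if there are fewer. It passes each remaining record to the child cell containing that record.
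3. Give scale $s_j$ to records kept at level $j\le J$, and scale $s_J$ to records kept at the root.

A cell is *full* if it keeps $N_j$ records. A record receives a smaller scale only after a full cell of nearby records has taken a larger one. Their noise hides it. Inserting a record changes at most one seat at each level, and each change is small compared with the noise one level above. The privacy loss therefore does not grow with $J$.

**Lemma 2.** *Let $T=s_1^p+\sum_{j=2}^J s_j^p/(m\,s_{j-1}^d)$.*

*(a) If $N_{J+1}<n$, Algorithm 1 is $\epsilon$-pDP and $\epsilon$-DP, and $\alpha^p\le C(T+e^{d/s_J}/m)$.*

*(b) With no condition on $N_{J+1}$, some rule with at most $J$ kernels, not necessarily Laplace, is $\epsilon$-pDP and $\epsilon$-DP and has $\alpha^p\le C(T+1/(ms_J^d))$.*

Appendix B proves the lemma and chooses the scales. Processing the records in index order takes at most $n(J+1)$ cell lookups and no payoff evaluations.

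## VI. Conclusion

For $\epsilon\le1$ and large $\epsilon n$, we have determined the optimal order of the worst-case Wasserstein error of per-instance Laplace noise for every size of variance set. For each fixed size, the same rate is optimal under standard DP, and other noise distributions gain less than one more scale.

We have not closed the factor $M^{1/p}$ under DP when $d=p$, or the polynomial dependence on $M$ in Theorem 2. The results concern one released sample and a menu fixed before the data. They do not address KL divergence on a fixed histogram, and the constants are not optimized.

## Appendix A. Proofs of the lower bounds

### A. Notations and assumption

Throughout this appendix, the rule has error $\alpha$ and is either $(\epsilon,\delta)$-pDP or $(\epsilon,\delta)$-DP. We write $y^{(1)}$ for the first coordinate of $y$. Put $k=\lceil1/(8\epsilon)\rceil$, so that $1/8\le k\epsilon\le1$.

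### B. Two lemmas for arbitrary kernels

**Lemma 3.** *Let $G$ be a set of $k$ indices, let $B$ be a Borel set, and put $\sigma=\sum_{i\in G}\nu_i^D(B)$. Under pDP,*

$$\sigma\le\tfrac56F_D(B)+0.01k .$$

*Under DP, for every $D'$ that agrees with $D$ outside $G$,*

$$\sigma\le eF_{D'}(B)+0.03k .$$

*Proof.* Rearranging the pDP inequality gives $\nu_i^D(B)\le\theta F_D(B)+n\delta$, where $\theta=1-e^{-\epsilon}(1-1/n)$. If $k=1$, then $k\theta\le1-1/(2e)<5/6$. If $k>1$, then $\epsilon<1/8$ and $k\epsilon<1/4$. Since $\theta\le\epsilon+1/n\le2\epsilon$, we get $k\theta<1/2$. Summing over $G$ proves the first bound.

Applying DP $k$ times gives $\sigma\le F_D(B)\le e^{k\epsilon}(F_{D'}(B)+kn\delta)$, which proves the second. ∎

Given a radius $v$, call a kernel $Q$ *narrow at $z$* if $Q(z)$ gives mass at least $0.98$ to $B(z,v)$.

**Lemma 4.** *Let $0<v\le1/4$ and $0<w\le1$. Let $Z\subset X$ consist of $N\ge5$ points with first coordinate at least $1/2$ and pairwise distances greater than $2v$. Let $z_0\in X$ have first coordinate at most $1/8$. Suppose that, for each $z\in Z$, every kernel $Q$ on the menu is narrow at $z$ or satisfies*

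$$\mathbb E_{Y\sim Q(z)}\operatorname{dist}(Y,Z\cup\{z_0\})\ge w.\tag{2}$$

*Then $\alpha^p\ge c\,w^p\min(N/m,1)$.*

*Proof.* Put $H=\min(\lfloor N/5\rfloor,\lfloor m\rfloor)$. Then $Hk\le n$ and $Hk/n\ge\min(N/m,1)/80$, so it suffices to show $n\alpha^p\ge cw^pHk$. We may assume $8^pn\alpha^p\le Hk/10$, since otherwise this already holds.

Let $X'=\{y\in X:y^{(1)}\ge1/4\}$. Mass transported from $z_0$ into $X'$ moves by at least $1/8$. Hence every dataset $D$ with at most $Hk$ records away from $z_0$ satisfies

$$F_D(X')\le Hk+8^pn\alpha^p\le1.1Hk.\tag{3}$$

Draw $z_1,\dots,z_H$ uniformly from $Z$ without replacement. Form $D$ by placing the $t$-th block of $k$ records at $z_t$ and all remaining records at $z_0$. Let $\sigma_t$ be the total mass that the measures of block $t$ give to $B(z_t,v)$. The sets $B(z,v)\cap X$, for $z\in Z$, are disjoint subsets of $X'$.

Under pDP, Lemma 3 and (3) give

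$$\sum_t\sigma_t\le\big(\tfrac56\cdot1.1+0.01\big)Hk\le0.93Hk .$$

Under DP, let $D_t$ be $D$ with block $t$ moved to $z_0$. Condition on all sampled points except $z_t$. Then $D_t$ is fixed, and $z_t$ is uniform on $N-H+1\ge4H$ points. Lemma 3 and (3) give

$$\mathbb E\sigma_t\le e\,\frac{1.1Hk}{4H}+0.03k\le0.93k .$$

In either case, some outcome has $\sum_t\sigma_t\le0.93Hk$. For this dataset, at most $(0.93/0.98)Hk\le0.95Hk$ records in the blocks use a kernel that is narrow at their location. The others satisfy (2). Since $\mu_D$ is supported on $Z\cup\{z_0\}$, Jensen's inequality yields

$$n\alpha^p\ge\int\operatorname{dist}(y,Z\cup\{z_0\})^p\,dF_D(y)\ge w^pHk/20 .\qquad∎$$

### C. Proof of Theorem 1(a)

In this subsection, all kernels on the menu are Laplace.

**Lemma 5 (The largest scale).** *If $b$ is the largest scale, then $\alpha^p\ge c\,e^{1/(4b)}/m$.*

*Proof.* Let $I=\{y\in X:y^{(1)}\ge1/2\}$ and $I'=\{y\in X:1/4\le y^{(1)}\le3/4\}$. Place $k$ records at $(1,\dots,1)$ and the rest at the origin. The first $k$ records give total mass $\sigma\ge k/2$ to $I$.

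Under pDP, let $g$ be the mass that the other records give to $I$. Lemma 3 gives $\sigma\le\frac56(\sigma+g)+0.01k$, so $g\ge k/12$. Under DP, use instead the dataset with all records at the origin. By Lemma 3, its records give mass $g\ge0.47k/e\ge k/12$ to $I$.

A Laplace measure centered at the origin with scale at most $b$ gives $I'$ at least $e^{1/(4b)}$ times the mass it gives $I$. In both datasets, $I'$ is at distance at least $1/4$ from every record. Thus $n\alpha^p\ge4^{-p}e^{1/(4b)}k/12$. ∎

**Lemma 6 (A missing range of scales).** *Let $c_1=1/(60\ln(50d))$. If $h\le u<u'\le c_1$ and no scale lies in $(u,u')$, then $\alpha^p\ge c\,(u')^p/(mu^d)$.*

*Proof.* Put $v=u\ln(50d)\le1/60$. By Lemma 1, every kernel with scale at most $u$ is narrow everywhere. Put $\ell=u'/6$ and $q=\lceil\ell/(3v)\rceil$, and define

$$Z_1=\{\tfrac12+3vj:\ j\in\mathbb Z_{\ge0},\ \lfloor j/q\rfloor\text{ even}\}\cap[0,1],\qquad Z=Z_1\times(3v\mathbb Z\cap[0,1])^{d-1}.$$

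Take $z_0=0$. The points of $Z$ are at least $3v$ apart, and $|Z|\ge\frac14(3v)^{-d}\ge5$.

The set $Z_1\cup\{0\}$ consists of runs of diameter less than $\ell$, separated by gaps longer than $\ell$. Hence every interval of length at least $3\ell$ contains an open interval of length $\ell$ that avoids this set. The middle third of that open interval is at distance at least $\ell/3$ from the set.

Partition $[0,1]$ into intervals with lengths in $[3\ell,6\ell]$. For any center and any scale at least $u'=6\ell$, the density of $Y^{(1)}$ varies by a factor of at most $e$ on each interval. Conditional on each interval, $Y^{(1)}$ therefore lies in the middle third just described with probability at least $1/(18e)$. So (2) holds with $w=\ell/(54e)$. Apply Lemma 4 and use $mu^d\ge1$. ∎

**Every menu misses a range.** If $\alpha\ge\rho_M$, then $\alpha\ge r_M$ and we are done. Otherwise Lemma 5 gives $e^{1/(4b)}\le Cm\rho_M^p=Ce^{L_M-1}$. Thus the largest scale is at least $\tau=c_2/L_M$, for a constant $0<c_2\le c_1$. Since $L_M\le1+\ln m$ and $m\ge m_0$, we have $\tau>h$.

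Put $R=(\tau/h)^{1/S_M}$ and $u_j=hR^{S_j}$, so that $h=u_0<\dots<u_M=\tau$. At most $M-1$ scales are smaller than $\tau$. One of the $M$ intervals $(u_{j-1},u_j)$ therefore contains no scale. Lemma 6 and (1) give

$$\alpha\ge c\,hR=c\,\rho_M\tau^{1/S_M}\ge c\,c_2\,r_M .\qquad∎$$

### D. Proof of Theorem 2(a)

**Many locations miss the same range.** Put $\tau=1/(4000M^2)$. Since $M\le\ln m$ and $m\ge m_0$, we have $\tau>h$. Let $R=(\tau/h)^{1/S_{M+1}}$ and $u_j=hR^{S_j}$ for $0\le j\le M+1$.

The *radius* of $Q$ at $x$ is the least $t$ for which $Q(x)$ gives mass at least $0.98$ to $B(x,t)$. At each $x$, one of the $M+1$ intervals $(u_{j-1},u_j]$ contains no radius of a kernel on the menu. Hence a single index $j$ has this property at every point of some set $E\subset\{x\in X:x^{(1)}\ge1/2\}$ of outer Lebesgue measure at least $1/(4M)$.

Write $v=u_{j-1}$ and $u=u_j$. Let $Z^*$ be a maximal subset of $E$ with pairwise distances greater than $2v$. The balls of radius $2v$ around its points cover $E$, so $|Z^*|\ge1/(4M(4v)^d)$. A kernel that is not narrow at $z\in Z^*$ has radius greater than $u$ there. It gives mass at least $0.02$ to the complement of $B(z,u)$.

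**Thinning keeps the displaced mass away from the data.** Take a grid of half-open cubes of side $u/2$, and mark each cube independently with probability $\pi=3^{-d}/(8M)$. Independently, draw $z_0$ uniformly from $\{y\in X:y^{(1)}\le1/8\}$. Let $\Gamma$ be the union of $\{z_0\}$ and the marked cubes.

Fix $z\in Z^*$ and condition on its cube being marked. For $y\notin B(z,u)$, the ball $B(y,u/2)$ meets at most $3^d$ cubes, and it does not meet the cube of $z$. It therefore meets $\Gamma$ with probability at most

$$3^d\pi+8u^d\le\frac1{4M}.$$

Apply Markov's inequality to each kernel that is not narrow at $z$, and take a union bound. With conditional probability at least $1/2$, each such kernel places at least half of its mass outside $B(z,u)$ at distance at least $u/2$ from $\Gamma$.

Let $Z$ consist of the points of $Z^*$ whose cubes are marked and for which this event occurs. Then $\mathbb E|Z|\ge\pi|Z^*|/2$. Fix an outcome with

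$$|Z|\ge\frac{\pi|Z^*|}{2}\ge\frac1{64M^2(12v)^d}\ge5,$$

where the last inequality uses $v\le\tau$. Since $Z\cup\{z_0\}\subset\Gamma$, Lemma 4 applies with $w=u/200$. Using $mv^d\ge1$ and (1), we obtain

$$\alpha^p\ge\frac{c\,u^p}{M^2mv^d}=\frac{c\,(hR)^p}{M^2}.$$

Finally, $hR=\rho_{M+1}\tau^{1/S_{M+1}}\ge\tau\rho_{M+1}$, so $\alpha\ge cM^{-4}\rho_{M+1}$. ∎

## Appendix B. Proofs of the upper bounds

### A. A sufficient condition for pDP

A rule is $\epsilon$-pDP if

$$\nu_i^D\le(\epsilon/2)F_D\qquad\text{for all }D,i.\tag{4}$$

Indeed, (4) gives

$$\Big(1-\frac\epsilon2\Big)\frac{F_D}{n}\le\frac{F_D-\nu_i^D}{n-1}\le\Big(1-\frac1n\Big)^{-1}\frac{F_D}{n},$$

and $1-1/n\ge1-\epsilon/2\ge e^{-\epsilon}$.

### B. Proof of Lemma 2

**Each record is hidden by a full cell.** Run Algorithm 1 on a list $D$ of $n$ or $n-1$ records, with the same capacities in both cases. The root is full because $N_{J+1}<n$. Let $F_D^j$ be the sum of the measures of the records kept at level $j$. For $1\le j\le J$, we claim that

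$$K_{s_j}(x)\le\eta F_D^{j+1}\quad\text{if the cell of level }j+1\text{ containing }x\text{ is full}.\tag{5}$$

Let $x'$ be any record kept by that cell. Lemma 1 gives $K_{s_j}(x)\le(2e\,s_{j+1}/s_j)^dK_{s_{j+1}}(x')$ if $j<J$, and $K_{s_J}(x)\le2^de^{d/s_J}K_{s_J}(x')$ if $j=J$. Averaging over the $N_{j+1}$ choices of $x'$ proves (5).

A record kept at level $j\le J$ has a full parent cell. The case $j=J$ of (5) also covers the records kept at the root. Hence $\nu_i^D\le\eta F_D$ for all $i$, and (4) holds.

**One insertion changes at most one seat per level.** Let $D^-$ be $D$ with one record deleted, the others keeping their indices. We claim that the records reaching any level under $D$ are those reaching it under $D^-$, together with at most one extra record.

This holds at the root. Suppose an extra record reaches a cell. If the cell is not full under $D^-$, it keeps that record, and nothing changes below. If it is full under $D^-$, it passes down exactly one additional record, which is either the extra record or one that it displaces. All other cells of the level are unaffected. The claim follows by induction.

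Thus, in passing from $D^-$ to $D$, each level gains at most one measure and loses at most one. At a level $j\le J$, their centers lie in a cell whose parent is full under $D^-$. By (5), each of these measures is at most $\eta F_{D^-}^{j+1}$. At the root, each is at most $\eta F_{D^-}^{J+1}$. Summing over the levels gives

$$(1-2\eta)F_{D^-}\le F_D\le(1+2\eta)F_{D^-}.$$

Two datasets that differ in one entry share the same $D^-$. Therefore

$$F_D\le\frac{1+2\epsilon/5}{1-2\epsilon/5}\,F_{D'}\le e^\epsilon F_{D'} .$$

The last step holds because the logarithm of the fraction is convex on $[0,1]$, vanishes at $\epsilon=0$, and equals $\ln(7/3)<1$ at $\epsilon=1$. This proves DP.

**Error.** Couple each record with its own noisy output. By Lemma 1, a record at level $j\le J$ contributes at most $Cs_j^p/n$ to $\alpha^p$. Level $1$ holds at most $n$ records. Level $j$, for $2\le j\le J$, holds at most $s_j^{-d}N_j\le C/(\epsilon s_{j-1}^d)$ records. The root holds at most $Ce^{d/s_J}/\epsilon$ records, each contributing at most $1/n$. Adding these contributions proves part (a).

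**Replacing the root by uniform noise.** Put $\beta=(2/s_J)^d/(\eta n)=5\cdot2^d/(ms_J^d)$. If $\beta\ge1$, always output a uniform point, so that $\alpha^p\le1\le\beta$. Otherwise, remove the root and start each record in its cell of level $J$. Use the kernel $(1-\beta)K_{s_j}+\beta U$ at level $j$.

For $j\le J$, let $F_D^j$ be the sum of the Laplace parts at level $j$, and put $F_D^{J+1}=\beta nU$. Use this same last term for the auxiliary lists of $n-1$ records. Then (5) holds with $(1-\beta)K_{s_j}(x)$ on the left. For $j=J$, it holds for every $x$ by part 3 of Lemma 1. The insertion argument now proves DP as before.

Moreover, $\nu_i^D\le(\eta+1/n)F_D\le(\epsilon/2)F_D$ because $m\ge4$, so the rule is pDP. The uniform parts add at most $\beta$ to $\alpha^p$. This proves part (b). ∎

### C. Choice of the scales

**Lemma 7.** *Let $M'\ge1$ be an integer, let $\tau\in[h,1]$ be dyadic, and put $R=(\tau/h)^{1/S_{M'}}$. There are dyadic numbers $s_1\le\dots\le s_J=\tau$ with $J\le M'$ such that $T\le C(hR)^p$ if $d\ne p$, and $T\le CM'(hR)^p$ if $d=p$.*

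*Proof.* Put $\lambda_j=2^j$ if $d\ge p$, and $\lambda_j=2^{j-M'}$ if $d<p$. The numbers $t_j=\lambda_jhR^{S_j}$ increase, and $t_{M'}\ge\tau$. Let $J\ge1$ be the first index with $t_J\ge\tau$. Set $s_J=\tau$, and for $j<J$ let $s_j$ be the least dyadic number that is at least $t_j$.

Then $s_j\le2t_j$ for $j\le J$, and $t_j\le s_j\le\tau$ for $j<J$. By (1),

$$T\le2^p(hR)^p\Big(\lambda_1^p+\sum_{j=2}^{M'}\frac{\lambda_j^p}{\lambda_{j-1}^d}\Big).$$

Here $\lambda_1\le2$. The $j$-th summand is $2^{d-(d-p)j}$ if $d\ge p$, and $2^{d-(p-d)(M'-j)}$ if $d<p$. The sum is thus at most $C$ when $d\ne p$, and at most $2^dM'$ when $d=p$. ∎

### D. Proofs of Theorems 1(b), 1(c), and 2(b)

**The largest Laplace scale.** Write $L=L_M$, and let $\tau$ be the least dyadic number that is at least $\min(1,2d/L)$. For $m\ge m_0$, we have $h\le\tau\le4d/L$ and $e^{d/\tau}\le e^{d+L/2}\le C\sqrt m$. Hence

$$N_*:=\lceil2^de^{d/\tau}/\eta\rceil\le n/2 .$$

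Put $R=(\tau/h)^{1/S_M}$. Since $1/m=e^{1-L}\rho_M^p$ and $S_M\ge1$,

$$hR=\rho_M\tau^{1/S_M}\le4d\,r_M,\qquad\frac{e^{d/\tau}}m\le Ce^{-L/2}\rho_M^p\le CL^{-p}\rho_M^p\le Cr_M^p.\tag{6}$$

**Theorem 1(b).** Apply Lemma 7 with this $\tau$ and $M'=M$. The root capacity is $N_*<n$, so Lemma 2(a) and (6) give the result. ∎

**Theorem 1(c).** Here $d=p$, so $S_j=j$ and $h^p=1/m$. Use the scales $u_j=hR^j$ for $1\le j\le M$, the largest of which is $\tau$. Give scale $\tau$ to the first $N_*$ records.

There is a surjection $\gamma:[0,1]\to X$ with $\|\gamma(t)-\gamma(t')\|^d\le C|t-t'|$ for all $t,t'$ [17]. For $d=1$, take the identity. Choose a preimage of each remaining record and sort these records by their preimages. Put $\kappa=\lceil(2e)^d/\eta\rceil\le n/2$, and cut the sorted list into consecutive blocks with sizes in $[\kappa,2\kappa)$. The diameters $\Delta$ of the blocks satisfy $\sum\Delta^d\le C$.

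A block with $\Delta\le\tau$ receives the least scale $u_j\ge\Delta$. Every other block receives scale $\tau$. Lemma 1 gives $\nu_i^D\le\eta F_D$ for every record: compare with its own block if that block has $\Delta\le\tau$, and with the first $N_*$ records in all other cases. So the rule is $\epsilon$-pDP by (4).

The scale of a block is at most $\max(u_1,R\Delta)$. Therefore

$$\alpha^p\le C\Big(u_1^p+\frac{\kappa R^p}{n}\sum\Delta^p+\frac{N_*}{n}\Big)\le C\Big((hR)^p+\frac{e^{d/\tau}}m\Big)\le Cr_M^p .\qquad∎$$

**Theorem 2(b).** Apply Lemma 7 with $\tau=1$ and $M'=M+1$, so that $hR=\rho_{M+1}$. If $J=1$, then $T=1$, and always outputting a uniform point gives $\alpha^p\le T$. Otherwise, apply Lemma 2(b) to $s_1,\dots,s_{J-1}$, which uses at most $M$ kernels. The additional term $1/(ms_{J-1}^d)$ in that lemma is exactly the last summand of $T$, because $s_J=1$. Thus $\alpha^p\le CT$, and Lemma 7 gives the stated bounds. ∎
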